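# A SHARP LIMIT TO THE SUFFICIENCY OF FIRST ORDER CONDITIONS FOR CONTROL PROBLEMS GOVERNED BY SYMMETRIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control problems governed by a variational inequality over an arbitrary closed convex subset of a separable Hilbert space, with a symmetric coercive operator and a control operator of dense range. Let $Q$ be the cone of linear state costs for which the first order conditions imply global optimality, whatever the convex control cost. We prove that in every $n$-dimensional space of costs orthogonal to those which depend affinely on the control, $Q$ has solid angle at most $2^{-n}$ in the energy metric. The constant is attained, and the classical obstacle problem approaches it. We also prove that the admissible set is polyhedric whenever $Q$ spans a dense subspace, and that $Q=\{0\}$ for the clamped plate with zero obstacle.

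*2020 Mathematics Subject Classification:* 49J40, 49K27, 52A40

*Key words:* variational inequality, sufficient optimality condition, proto-derivative, completely positive matrix, polyhedric set

Consider the minimization of $g(y)+h(u)$, with $g$ and $h$ convex, over the solutions of $Ay+\partial F(y)\ni Bu+f$. Ndoutoume [13] proved that a solution of the first order optimality system is a minimizer if the proto-derivative of $\partial F$ satisfies a symmetry condition and $\partial F$ is weakly pseudo-convex relative to the adjoint state. His argument uses nothing about $h$ except convexity. We ask how far a theorem of this kind can be extended. Let $Q$ be the set of linear state costs for which every solution of the system is optimal, for every convex $h$. No weakening of the hypotheses of [13] can cover all the stationary points of a cost outside $Q$.

Assume that $A$ is symmetric and coercive and that $B$ has dense range. Let $F$ be the indicator function of any closed convex set, possibly plus a convex Lipschitz function. Our main result (Theorem 3.1) is that **$Q$ contains at most a fraction $2^{-n}$ of any $n$-dimensional space of costs**, provided that this space is orthogonal to the costs which are affine in the control. Angles are measured in the energy metric. The bound is sharp, and it does not depend on $A$, on $F$ or on the dimension of the state space. It comes from a hidden positivity: every finite family of such costs in $Q$ is isometric to a family of nonnegative vectors, although the data carry no order. Our second result (Theorem 3.2) says that, for an indicator function, $Q$ can span a dense subspace only if the set is polyhedric.

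Earlier results in this direction start from a given order. For the obstacle problem, the state is a pointwise convex function of the load (cf. Christof and Wachsmuth [6], Lemma 3.3), and Mignot [11] showed that tracking problems are convex when the target lies below the obstacle. For the orthant of $\mathbb R^n$, the same question underlies the solution of complementarity problems by linear programming (Mangasarian [10], Cottle and Pang [7]) and the $n$-step vectors of Pang and Chandrasekaran [16]. If the projection onto a normal generating cone is subadditive for the order of that same cone, the cone is a lattice cone (cf. Németh and Németh [14], Theorem 7). We know of no earlier bound on $Q$ for general convex sets.

The criteria of Ahmad Ali, Deckelnick and Hinze [1] and of Christof and Wachsmuth [5] go beyond $Q$ by using a prescribed Tikhonov term. Our bound does not restrict such criteria, nor the certification of an individual stationary point.

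Below, $X$ is a real separable Hilbert space and all convex sets are nonempty. We write $P_K$, $T_K(y)$ and $N_K(y)$ for the projection, tangent cone and normal cone of a closed convex set $K$. The polar of a closed convex cone $C$ is $C^\circ$, and $C^+:=-C^\circ$. The standard Gaussian measure of a finite-dimensional subspace $E$ is $\gamma_E$. On cones it is the normalized solid angle.

## 1. Convex components of proximal mappings.

Let $F:X\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous, and set $P:=(I+\partial F)^{-1}$. By Moreau [12], $P$ is the gradient of a convex function $\psi$, it satisfies $\|Px-Px'\|^2\le\langle Px-Px',x-x'\rangle$, and $I-P$ is the proximal mapping of $F^*$.

**Definition 1.1.** *For $q\in X$ let $\varphi_q(x):=\langle q,Px\rangle$. We set*
$$Q(F):=\{q:\varphi_q\text{ is convex}\},\qquad L(F):=\{q:\varphi_q\text{ is affine}\}.$$
*When $F$ is the indicator function of $K$, we write $Q(K)$ and $L(K)$.*

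Thus $Q(F)$ is a closed convex cone with lineality space $L(F)$, and
$$Q(F^*)=-Q(F),\qquad Q(C^\circ)=-Q(C).\tag{1.1}$$

If $K$ contains no line and lies in no closed hyperplane, then $L(K)=\{0\}$. Indeed, suppose that $\varphi_q=\langle p,\cdot\rangle+c$. Since $\varphi_q$ is constant on normal rays, $p$ is orthogonal to every $x-P_Kx$. The distance to $K$ is therefore constant along $p$, so $p=0$. Then $\langle q,\cdot\rangle$ is constant on $K$, so $q=0$.

The fact that $P$ is a gradient will be used through the following averages, defined for $\tau\ne0$:
$$\theta_\tau(x):=\int_0^1\varphi_q(x+s\tau q)\,ds=\frac{\psi(x+\tau q)-\psi(x)}{\tau},\qquad \nabla\theta_\tau(x)=\frac{P(x+\tau q)-Px}{\tau}.\tag{1.2}$$
They converge uniformly to $\varphi_q$ as $\tau\to0$, and they are convex if $q\in Q(F)$.

We first describe some operations which preserve membership in $Q$.

**Lemma 1.1.** *Let $y\in K$, $r\in N_K(y)$ and $G:=\{v\in K:\langle r,v-y\rangle=0\}$. Every $q\in Q(K)$ belongs to $Q(G)$ and to $Q(T_K(y))$, and for all $x\in X$,*
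$$\inf_{t\ge0}\,\langle q,P_K(x+tr)\rangle=\langle q,P_Gx\rangle,\tag{1.3}$$
$$\inf_{s>0}\,s^{-1}\langle q,P_K(y+sx)-y\rangle=\langle q,P_{T_K(y)}x\rangle.\tag{1.4}$$

*Proof.* The point $v_t:=P_K(x+tr)$ minimizes $\frac12\|v-x\|^2+t\langle r,y-v\rangle$ on $K$, and the second term is nonnegative. Comparison with $P_Gx$ gives $\|v_t-x\|\le\|P_Gx-x\|$ and $\langle r,y-v_t\rangle\to0$ as $t\to\infty$. Hence $v_t$ converges weakly to $P_Gx$. Pointwise limits of convex functions are convex, so $q\in Q(G)$. The function $t\mapsto\langle q,v_t\rangle$ is convex and bounded on $[0,\infty[$, hence nonincreasing. This gives (1.3).

Next, $s^{-1}(P_K(y+sx)-y)$ is the projection of $x$ onto $s^{-1}(K-y)$. These sets increase as $s\downarrow0$ and their union is dense in $T_K(y)$, so the projections converge to $P_{T_K(y)}x$. Thus $q\in Q(T_K(y))$, and (1.4) follows from the monotonicity of the difference quotients of $\varphi_q$. □

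Let $C$ be a closed convex cone. Its *exposed faces* are the cones $G=C\cap r^\perp$ with $r\in C^\circ$, including $C$ itself. We denote by $\Pi_G$ the orthogonal projector onto the closed linear span of $G$. We also set $y_G:=\sum_k2^{-k}y_k$, where $(y_k)$ is dense in the unit ball of $G$. An element of $C^+$ which is orthogonal to $y_G$ is orthogonal to $G$.

**Lemma 1.2.** *A vector $q$ belongs to $Q(C)$ if and only if*
$$\Pi_Gq\in G\quad\text{and}\quad q-\Pi_Gq\in C^+\quad\text{for every exposed face }G.\tag{1.5}$$
*In that case, for all $x\in X$ and $\tau>0$,*
$$\tau q-\big(P_C(x+\tau q)-P_Cx\big)\in C^+.\tag{1.6}$$

*Proof.* Every $x$ has a unique decomposition $x=y+r$ with $y\in C$, $r\in C^\circ$ and $\langle y,r\rangle=0$, and then $y=P_Cx$. If $p\in C$ and $q-p\in C^+$, then
$$\varphi_q(x)-\langle p,x\rangle=\langle q-p,y\rangle+\langle p,-r\rangle$$
is a sum of two nonnegative terms. Conversely, if $\varphi_q\ge\langle p,\cdot\rangle$, testing on $C^\circ$ and on $C$ gives $p\in C$ and $q-p\in C^+$.

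The function $\varphi_q$ is continuous and positively homogeneous. It is therefore convex exactly when a continuous linear form touches it from below at each point. This means that for every orthogonal pair $(y,r)\in C\times C^\circ$ there is $p$ with
$$p\in C\cap r^\perp,\qquad q-p\in C^+\cap y^\perp.$$
Under (1.5) we may take $p=\Pi_Gq$ with $G=C\cap r^\perp$. Conversely, the pair $(y_G,r)$ yields $p\in G$ with $q-p\in C^+\cap G^\perp$, so $p=\Pi_Gq$.

Finally, let $q\in Q(C)$ and $k\in C$. Since $\varphi_q$ is sublinear, $\varphi_q(\cdot+k)-\varphi_q\le\varphi_q(k)=\langle q,k\rangle$. The same inequality holds for $\theta_\tau$, so $\langle\nabla\theta_\tau(x),k\rangle\le\langle q,k\rangle$. By (1.2), this is (1.6). □

For simplicial cones, (1.5) is a closed form of the $n$-step condition of [16]. For polyhedral cones it is a conic analogue of the perfect centering of Fukuda and Weibel [8]. Relation (1.6) is a version, for a single direction, of Németh's duality between subadditive and isotone projections [15].

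We now introduce the closed convex cone
$$Q_+(C):=Q(C)\cap C\cap C^+.$$

**Lemma 1.3.** *Let $G$ be an exposed face of $C$ and $C_G:=(C^\circ\cap G^\perp)^\circ$. Then*
$$\Pi_GQ_+(C)\subset Q_+(G),\qquad (I-\Pi_G)Q_+(C)\subset Q_+(C_G).$$

*Proof.* Let $q\in Q_+(C)$, $p:=\Pi_Gq$ and $\sigma:=q-p$. The forms $\langle p,\cdot\rangle$ and $\langle q,\cdot\rangle$ agree on $G$. Hence $p\in G^+$, and $p\in Q(G)$ by Lemma 1.1. Also $p\in G$ by (1.5).

The cone $G':=C^\circ\cap G^\perp=C^\circ\cap y_G^\perp$ is an exposed face of $C^\circ$. By (1.1) and Lemma 1.1, $-q\in Q(G')$. The forms $\langle\sigma,\cdot\rangle$ and $\langle q,\cdot\rangle$ agree on $G'$. Hence $\sigma\in-Q(G')=Q(C_G)$, and $\sigma\in C_G$ because $q\in C$. By (1.5), $\sigma\in-G'=C_G^+$. □

The next notion reduces a large class of functions to the case of cones.

**Definition 1.2.** *The function $F$ is asymptotically conical, with cone $C$, if $t^{-1}P(tx)\to P_Cx$ for every $x$ as $t\to+\infty$.*

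**Example 1.1.** Let $F$ be the indicator function of a closed convex set $K$ plus a convex Lipschitz function on $X$. Then $Px=P_K(x-\xi)$, where $\|\xi\|$ is at most the Lipschitz constant. For $y\in K$, the sets $t^{-1}(K-y)$ decrease to the recession cone of $K$. Hence $F$ is asymptotically conical, with this cone.

**Example 1.2.** Let $F(y)=\int_\Omega j(y)$ on $H_0^1(\Omega)$, with $\Omega$ bounded and $j\ge j(0)=0$ convex and lower semicontinuous. Suppose that at each end of the real line $j(s)/s^2$ tends either to $0$ or to $+\infty$. Let $C$ be defined by requiring $y\le0$ if the limit at $+\infty$ is infinite, and $y\ge0$ if the limit at $-\infty$ is infinite. Dominated convergence and Fatou's lemma show that $t^{-2}F(t\,\cdot)$ converges in the sense of Mosco to the indicator function of $C$. The proximal mappings $t^{-1}P(t\,\cdot)$ therefore converge to $P_C$ (cf. Attouch [2]).

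**Proposition 1.1.** *If $F$ is asymptotically conical with cone $C$, then $Q(F)\cap L(F)^\perp\subset Q_+(C)$.*

*Proof.* Let $q\in Q(F)$. The recession function of $\varphi_q$ is $\varphi^\infty=\langle q,P_C\,\cdot\rangle$, so $q\in Q(C)$. By (1.5) with $G=C$, we have $q=q'+w$ with $q'\in C$ and $w\perp C$. We claim that $w\in L(F)$.

Since $\varphi^\infty(\pm w)=0$, the function $\varphi_q$ is constant along $w$. So is $\theta_1$, and by (1.2),
$$\langle q,P(x+w)-Px\rangle=0,\qquad\langle w,P(x+q)-Px\rangle=0\quad\text{for all }x.\tag{1.7}$$
Set $a(x):=\langle w,P(x+w)-Px\rangle$. By (1.7), $a(x+q)=a(x)$. Nonexpansiveness and (1.7) also give
$$\|q'\|^2\ge\langle q',P(x+q)-P(x+w)\rangle=\varphi_q(x+q)-\varphi_q(x)+a(x).$$
Replace $x$ by $x+lq$ and let the integer $l$ tend to infinity. The increment of $\varphi_q$ tends to $\varphi^\infty(q)=\|q'\|^2$, so $a(x)\le0$. As $a(x)\ge\|P(x+w)-Px\|^2$, we get $P(x+w)=Px$.

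The same argument for $\tau q$ gives $P(x+\tau w)=Px$ for all $\tau>0$. By (1.2) with $w$ in place of $q$, the function $\varphi_w$ is a limit of constants. This proves the claim.

If moreover $q\perp L(F)$, then $\|w\|^2=\langle q,w\rangle=0$, so $q\in C$. Now $F^*$ is asymptotically conical with cone $C^\circ$, and $L(F^*)=L(F)$. Applying what we have proved to $F^*$ and $-q$ gives $q\in C^+$. □

## 2. Complete positivity.

A matrix is *completely positive* if it is the Gram matrix of a family of vectors in some orthant $\mathbb R^l_+$. The completely positive matrices of a given order form a closed cone (cf. Berman and Shaked-Monderer [4]).

Any two elements of $Q_+(C)$ have a nonnegative scalar product. This alone would allow a circular cone of half-angle $\pi/4$ in $\mathbb R^n$, whose solid angle is of order $2^{-n/2}/\sqrt n$. To go further, we show that a vector dominated by $q$ is almost a step function times $q$. The construction follows the faces met by $P_C(x-tq)$. It is suggested by parametric pivoting [16] and by Freudenthal's spectral theorem for vector lattices.

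**Lemma 2.1.** *Let $x$ and $q-x$ belong to $Q_+(C)$, and let $k\ge1$ be an integer. There are finitely many mutually orthogonal projectors $D_j$ with sum $I$, closed convex cones $C_j$ and numbers $t_j\in[0,1]$ such that*
$$D_jQ_+(C)\subset Q_+(C_j),\qquad\|D_j(x-t_jq)\|\le k^{-1}\|D_jq\|.\tag{2.1}$$

*Proof.* For $t\in[0,1]$ write $x-tq=y_t+r_t$ with $y_t=P_C(x-tq)$, and set $G_t:=C\cap r_t^\perp$. Then $y_t\in G_t$, $r_0=0$ and $y_1=0$.

Let $s<t$. Since $q\in Q(C)$, relation (1.6) gives
$$r_s-r_t=(t-s)q-(y_s-y_t)\in C^+.$$
For $v\in G_t$ it follows that $0\ge\langle r_s,v\rangle\ge\langle r_t,v\rangle=0$. Hence $G_t\subset G_s$.

Put $t_j:=j/k$ and $\Pi_j:=\Pi_{G_{t_j}}$ for $0\le j\le k$, and put $t_{k+1}:=1$. Define
$$D_0:=I-\Pi_0,\qquad D_j:=\Pi_{j-1}-\Pi_j\quad(1\le j\le k),\qquad D_{k+1}:=\Pi_k.$$
For $1\le j\le k$ we have $D_j=(I-\Pi_j)\Pi_{j-1}$, and $G_{t_j}$ is an exposed face of $G_{t_{j-1}}$. Two applications of Lemma 1.3 give the inclusion in (2.1). One application suffices for $D_{k+1}$, and $D_0$ vanishes on $C$.

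The inequality in (2.1) holds at both ends, because $D_0x=0$ and $D_{k+1}(x-q)=\Pi_kr_1=0$. For $1\le j\le k$, let $s=t_{j-1}$ and $t=t_j$. Since $D_jr_s=0$ and $D_jy_t=0$,
$$a:=D_j(x-sq)=D_jy_s,\qquad b:=D_j(x-tq)=D_jr_t.$$
Consequently
$$\langle a,b\rangle=\langle y_s-\Pi_jy_s,r_t\rangle=\langle y_s,r_t\rangle\le0,$$
and so $\|b\|\le\|a-b\|=k^{-1}\|D_jq\|$. □

The projectors obtained for different vectors $x$ need not commute. The inclusion in (2.1) avoids this difficulty, because it lets us repeat the construction with each cone $C_j$.

**Theorem 2.1.** *For every closed convex cone $C$, every finite family in $Q_+(C)$ has a completely positive Gram matrix.*

*Proof.* Fix $k\ge1$. We prove the following by induction on $m$, for all cones at once. If $q$, $x_i$ and $q-x_i$ belong to $Q_+(C)$ for $1\le i\le m$, there are finitely many linear operators $S_\alpha$ on $X$ and numbers $t_{\alpha i}\in[0,1]$ with
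$$\sum_\alpha\|S_\alpha v\|^2=\|v\|^2\quad(v\in X),\qquad\sum_\alpha\|S_\alpha(x_i-t_{\alpha i}q)\|^2\le k^{-2}\|q\|^2\quad(1\le i\le m).\tag{2.2}$$

For $m=0$, take the identity. For $m\ge1$, apply Lemma 2.1 to $x_m$. For each $j$, the vectors $D_jq$ and $D_jx_i$ with $i<m$ satisfy the hypothesis for the cone $C_j$. Let $S_{j\beta}$ and $t_{j\beta i}$ be the corresponding operators and numbers. For $\alpha=(j,\beta)$ set
$$S_\alpha:=S_{j\beta}D_j,\qquad t_{\alpha i}:=t_{j\beta i}\quad(i<m),\qquad t_{\alpha m}:=t_j.$$
Summing over $\beta$ and then over $j$ gives (2.2). The estimate comes from the induction hypothesis for $i<m$, and from (2.1) for $i=m$.

Now let $x_1,\dots,x_m\in Q_+(C)$ be arbitrary, and take $q=\sum x_i$. By (2.2), the isometry $v\mapsto(S_\alpha v)_\alpha$ sends $x_i$ to within $\|q\|/k$ of $(t_{\alpha i}S_\alpha q)_\alpha$. These last vectors have the same Gram matrix as the nonnegative vectors $(t_{\alpha i}\|S_\alpha q\|)_\alpha$. Letting $k\to\infty$ completes the proof. □

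## 3. The range of validity of first order conditions.

### 3.1. The control problem.

Let $V$ and $U$ be real separable Hilbert spaces. Throughout this section:

- $A:V\to V'$ is linear, continuous, symmetric and coercive;
- $B:U\to V'$ is linear and continuous with dense range, and $f\in V'$;
- $F$ and $g$ on $V$, and $h$ on $U$, are proper, convex and lower semicontinuous.

The problem is
$$\text{minimize } g(y)+h(u)\quad\text{subject to}\quad r:=Bu+f-Ay\in\partial F(y).\tag{P}$$
For an admissible pair $(y,u)$, the optimality system of [13] reads
$$q\in\partial g(y),\qquad-Ap-q\in\mathrm D\,\partial F(y,r)(p),\qquad B^*p\in\partial h(u).\tag{3.1}$$
The graph of $\mathrm D\,\partial F(y,r)$ is the contingent cone to the graph of $\partial F$ at $(y,r)$. We take graphs in $V\times V'$, whereas [13] uses a pivot space. When the rescaled graphs converge in the Painlevé-Kuratowski sense, this derivative is called the proto-derivative. The symmetry condition requires $\langle s,v'\rangle=\langle s',v\rangle$ for any two points $(v,s)$ and $(v',s')$ of its graph.

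We let $X$ be $V$ with the scalar product $\langle Ay,z\rangle$, and we identify $V'$ with $X$ by means of $A$. Two costs $q,q'\in V'$ then have the scalar product $\langle q,A^{-1}q'\rangle$; this is the *energy metric*. The state equation becomes $y=P(Bu+f)$.

The following proposition identifies $Q(F)$ with the set $Q$ of the introduction. It also shows that imposing the symmetry condition does not enlarge this set.

**Proposition 3.1.** (i) *Every solution of* (3.1) *with $q\in Q(F)$ is optimal for* (P).

(ii) *Let $q\notin Q(F)$ and $g=\langle q,\cdot\rangle$. For some $h(u)=\varepsilon\|u-u_d\|^2$ with $\varepsilon>0$, system* (3.1) *has a nonoptimal solution at which the proto-derivative exists and satisfies the symmetry condition.*

*Proof.* (i) Let $x=y+r$. There are $t_k\downarrow0$, $p_k\to p$ and $d_k\to-q$ with $P(x+t_kd_k)=y+t_kp_k$. As $P$ is nonexpansive, (1.2) gives $\nabla\theta_{-t_k}(x)\to-p$. Passing to the limit in the subgradient inequality gives $-p\in\partial\varphi_q(x)$. For every admissible $(z,v)$ we obtain
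$$g(z)+h(v)-g(y)-h(u)\ge\langle q,z-y\rangle+\langle p,B(v-u)\rangle\ge0.$$

(ii) A Lipschitz mapping between separable Hilbert spaces is Gâteaux differentiable on a dense set (Mignot [11]). Let $U_0$ be this set for $u\mapsto P(Bu+f)$. Take $u_0\in U_0$ and $x=Bu_0+f$. The difference quotients of $P$ at $x$ are nonexpansive and converge on the dense subspace $BU$. Hence $P$ has a Gâteaux derivative $M$ at $x$. It is symmetric, because the restriction of $\psi$ to any plane through $x$ is twice Fréchet differentiable at $x$. The proto-derivative of $\partial F$ at $(Px,x-Px)$ therefore exists, has the graph $\{(Mk,k-Mk):k\in X\}$, and satisfies the symmetry condition.

For some $u_0\in U_0$ and $u_1\in U$ we must have
$$\varphi_q(Bu_1+f)<\varphi_q(x)+\langle Mq,B(u_1-u_0)\rangle.\tag{3.2}$$
Otherwise $\varphi_q$ would be touched from below, at each point of a dense set, by an affine function of slope at most $\|q\|$. It would then be the supremum of these functions, hence convex.

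Put $p:=-Mq$ and $h(u):=\langle B^*p,u-u_0\rangle+\varepsilon\|u-u_0\|^2$. Up to a constant, $h$ has the required form, and $(Px,u_0,p)$ solves (3.1). By (3.2), $u_1$ has a smaller cost than $u_0$ when $\varepsilon$ is small. □

### 3.2. Main theorems.

We use the Brascamp-Lieb inequality in the geometric form of Ball [3]. Let $e_\alpha$ be unit vectors of $\mathbb R^n$ and $c_\alpha>0$, with $\sum c_\alpha\langle e_\alpha,x\rangle^2=\|x\|^2$ for all $x$. Then $\sum c_\alpha=n$, and for every integrable $\chi\ge0$,
$$\int_{\mathbb R^n}\prod_\alpha\chi(\langle e_\alpha,x\rangle)^{c_\alpha}dx\le\Big(\int_{\mathbb R}\chi\Big)^n.\tag{3.3}$$
The idea of applying (3.3) to a function supported on a half-line is also taken from [3].

**Theorem 3.1.** *Let $F$ be asymptotically conical, for instance the indicator function of any closed convex set.*

(i) *Every finite family in $Q(F)\cap L(F)^\perp$ has a completely positive Gram matrix in the energy metric.*

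(ii) *For every $n$-dimensional subspace $E\subset L(F)^\perp$,*
$$\gamma_E\big(Q(F)\cap E\big)\le2^{-n}.\tag{3.4}$$

(iii) *As the data vary, every completely positive matrix occurs in* (i), *and equality occurs in* (3.4) *for every $n$.*

*Proof.* Assertion (i) follows from Proposition 1.1 and Theorem 2.1.

For (ii) we may assume that $Q(F)\cap E$ spans $E$. Let $(q_i)$ be a dense sequence in this cone, and let $m$ be so large that $q_1,\dots,q_m$ span $E$. By (i) there is a linear isometry of $E$ into some $\mathbb R^l$ which sends these vectors into $\mathbb R^l_+$. Write its nonzero coordinates as $\sqrt{c_\alpha}\,\langle e_\alpha,\cdot\rangle$ with unit vectors $e_\alpha\in E$. Then
$$\sum_\alpha c_\alpha\langle e_\alpha,x\rangle^2=\|x\|^2\quad(x\in E),\qquad\langle e_\alpha,q_i\rangle\ge0\quad(i\le m).$$

Take $\chi(t)=(2\pi)^{-1/2}e^{-t^2/2}$ for $t\ge0$ and $\chi(t)=0$ for $t<0$. On the cone generated by $q_1,\dots,q_m$, the integrand of (3.3) is the density of $\gamma_E$. This cone therefore has measure at most $2^{-n}$. These cones increase with $m$, and their union contains the interior of $Q(F)\cap E$ in $E$. This proves (3.4).

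For (iii), take $V=\mathbb R^l$, $A=I$ and $K=\mathbb R^l_+$. Then $\varphi_q(x)=\sum q_i\max(x_i,0)$, so $Q(K)=\mathbb R^l_+$ and $L(K)=\{0\}$. □

**Remark 3.1.** The assumption on $F$ cannot be omitted. Let $\nu_1,\dots,\nu_n$ be linearly independent unit vectors of $\mathbb R^n$, and set
$$Px:=\frac1n\sum_i\max(\langle\nu_i,x\rangle,0)\,\nu_i.$$
This is a nonexpansive gradient of a convex function, hence the proximal mapping of some $F$ (cf. [12]). Here $L(F)=\{0\}$ and $Q(F)=\{q:\langle q,\nu_i\rangle\ge0\text{ for all }i\}$. Its solid angle tends to $1/2$ as the $\nu_i$ approach a common vector. We do not know whether (3.4) has an analogue with the same constant for nonsymmetric $A$.

A closed convex set $K$ is *polyhedric* if, for all $y\in K$ and $r\in N_K(y)$,
$$T_K(y)\cap r^\perp=\operatorname{cl}\big(\mathbb R_+(K-y)\cap r^\perp\big).\tag{3.5}$$
This is the condition under which Haraux [9] and Mignot [11] differentiate the projection. For obstacle problems, polyhedricity and pointwise convexity are both derived from the lattice structure. The next theorem shows that convexity already implies polyhedricity. Its hypothesis holds exactly when $P_K$ is convex for the order of some pointed closed convex cone.

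**Theorem 3.2.** *If $Q(K)$ spans a dense subspace of $X$, then $K$ is polyhedric. If moreover $\dim X<\infty$, then $K$ is a translate of a polyhedral cone with at most $1/\gamma_X(Q(K))$ nonempty faces.*

*Proof.* Let $y$, $r$ and $G$ be as in Lemma 1.1, and put $T:=T_K(y)$. For $q\in Q(K)$ and $x\in X$, we compute
$$\lambda:=\inf_{s>0,\ t\ge0}s^{-1}\langle q,P_K(y+sx+tr)-y\rangle$$
in two ways. Minimizing in $t$ by (1.3), and then in $s$ by (1.4) for the set $G$, gives $\lambda=\langle q,P_{T_G(y)}x\rangle$. Alternatively, write $t=s\tau$. Minimizing in $s$ by (1.4), and then in $\tau$ by (1.3) for the cone $T$, gives
$$\lambda=\inf_{\tau\ge0}\langle q,P_T(x+\tau r)\rangle=\langle q,P_{T\cap r^\perp}x\rangle.$$
Since $Q(K)$ spans a dense subspace, the two projections coincide. Hence $T_G(y)=T\cap r^\perp$, which is (3.5).

Now let $\dim X<\infty$. After splitting off the lineality space of $K$, we may assume that $K$ contains no line. If $v$ is an exposed point, (1.3) with $G=\{v\}$ shows that $v$ minimizes $\langle q,\cdot\rangle$ on $K$ for every $q\in Q(K)$. So there is at most one exposed point. A closed convex set without lines is the closed convex hull of its exposed points and exposed directions (Rockafellar [17], Theorem 18.7). Hence $K=v+C$ for a closed convex cone $C$, and $Q(K)=Q(C)$.

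For an exposed face $G$ of $C$, let $G':=C^\circ\cap G^\perp$. By (1.5), the reflection $2\Pi_G-I$ sends $Q(C)$ into $G+G'$. Therefore
$$\gamma_X(G+G')\ge\gamma_X(Q(C))>0.$$
If $x$ is interior to $G+G'$, then $r:=P_{C^\circ}x$ lies in the relative interior of $G'$, so $C\cap r^\perp=C\cap G'^\perp=G$. The cones $G+G'$ thus have disjoint interiors, and there are at most $1/\gamma_X(Q(C))$ exposed faces. By the theorem just quoted, $C$ is polyhedral, so all its nonempty faces are exposed. □

### 3.3. Applications to obstacle problems.

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $K:=\{y\in V:y\ge0\}$. In both examples below $L(K)=\{0\}$. By Proposition 1.1, every element of $Q(K)$ is then a nonnegative functional, hence a Radon measure on $\Omega$.

**Example 3.1 (the membrane is asymptotically extremal).** Let $d\ge2$, $V=H_0^1(\Omega)$ and $A=-\Delta$. The solution mapping is pointwise convex ([6], Lemma 3.3), so $Q(K)$ consists of all nonnegative elements of $H^{-1}(\Omega)$.

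Fix $n$ distinct points of $\Omega$. Let $q_1,\dots,q_n$ be smooth probability densities supported in the balls of radius $\delta$ about them, and let $E$ be their span. For small $\delta$ the supports are disjoint, so $Q(K)\cap E$ is the cone generated by the $q_i$. As $\delta\to0$, the products $\langle q_i,A^{-1}q_j\rangle$ stay bounded for $i\ne j$. They tend to infinity for $i=j$, because a Dirac mass is not in $H^{-1}(\Omega)$. The generators become orthogonal, and $\gamma_E(Q(K)\cap E)\to2^{-n}$.

**Remark 3.2.** The last application in [13] asserts that a strictly complementary stationary point of the obstacle problem is optimal whenever $p\le0$. This needs an additional hypothesis. Take $U=L^2(\Omega)$, $B$ the inclusion, $f=0$, $g(y)=-\int_\Omega y$ and $h(u)=\varepsilon\|u+1\|^2$. Then $(y,u,p)=(0,-1,0)$ solves the system given there and has cost $0$. But any nonzero $z\ge0$ in $C_c^\infty(\Omega)$, with the control $-\Delta z$, has negative cost for small $\varepsilon$. Weak pseudo-convexity fails at strict contact points, since the domain of the derivative there is $\{0\}$. The abstract sufficiency theorems of [13] are not affected.

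**Example 3.2 (the clamped plate has $Q(K)=\{0\}$).** Let $d=2$, $V=H_0^2(\Omega)$ and $A=\Delta^2$. Let $c$ be the norm of the embedding $V\subset C(\overline\Omega)$.

Take $q\in Q(K)$ and a closed disc $D\subset\Omega$ with centre $x_0$ and radius $\varepsilon$. The functional $y\mapsto-\int_Dy$ exposes the face $G=\{y\in K:y=0\text{ on }D\}$. By Lemma 1.2,
$$q=\Delta^2p+\sigma,$$
where $p\in G$ and $\sigma$ is a nonnegative functional vanishing on $G$. Thus $\sigma$ is a measure carried by $D$, and the signed measure $\mu:=q-\sigma=\Delta^2p$ vanishes in the interior of $D$.

Let $m(\rho)$ be the mean of $p$ on the circle of radius $\rho$ about $x_0$. Then $m\ge0$, and $m=0$ for $\rho\le\varepsilon$. Near $\varepsilon$, in the sense of distributions,
$$\Big(\frac{d^2}{d\rho^2}+\frac1\rho\frac d{d\rho}\Big)^2m=\frac{\bar\mu}{2\pi\rho},$$
where $\bar\mu$ is the image of $\mu$ under $x\mapsto|x-x_0|$. Hence $m$ is of class $C^2$, and $m'''$ has bounded variation with a jump $\mu(\partial D)/(2\pi\varepsilon)$ at $\varepsilon$. It follows that
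$$m(\rho)=\frac{\mu(\partial D)}{12\pi\varepsilon}(\rho-\varepsilon)^3+o\big((\rho-\varepsilon)^3\big)\qquad(\rho\downarrow\varepsilon).$$
Since $m\ge0$, we get $q(D)-\sigma(D)=\mu(\partial D)\ge0$. As $p(x_0)=0$,
$$|(A^{-1}q)(x_0)|=|(A^{-1}\sigma)(x_0)|\le c^2\sigma(D)\le c^2q(D).$$
Letting $\varepsilon\to0$, we see that the continuous function $A^{-1}q$ vanishes outside the countable set of atoms of $q$. Hence $q=0$.

By Proposition 3.1, every nonzero linear state cost for this plate problem has, for some quadratic control cost, a stationary point which satisfies the symmetry condition and is not optimal.

## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze. Global minima for optimal control of the obstacle problem. arXiv:1810.08556.

[2] H. Attouch. Variational Convergence for Functions and Operators. Pitman, 1984.

[3] K. Ball. Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* (2), **44** (1991), 351-359.

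[4] A. Berman and N. Shaked-Monderer. Completely Positive Matrices. World Scientific, 2003.

[5] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065.

[6] C. Christof and G. Wachsmuth. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018.

[7] R. W. Cottle and J.-S. Pang. A least-element theory of solving linear complementarity problems as linear programs. *Math. Oper. Res.*, **3** (1978), 155-170.

[8] K. Fukuda and C. Weibel. $f$-vectors of Minkowski additions of convex polytopes. *Discrete Comput. Geom.*, **37** (2007), 503-516.

[9] A. Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan*, **29** (1977), 615-631.

[10] O. L. Mangasarian. Linear complementarity problems solvable by a single linear program. *Math. Programming*, **10** (1976), 263-270.

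[11] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, **22** (1976), 130-185.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, **93** (1965), 273-299.

[13] J. L. Ndoutoume. Sufficient conditions of optimality for control problems governed by variational inequalities. *Serdica Math. J.*, **21** (1995), 185-200.

[14] A. B. Németh and S. Z. Németh. Subadditive retractions on cones and asymmetric vector norms. arXiv:2005.10508.

[15] S. Z. Németh. A duality between the metric projection onto a convex cone and the metric projection onto its dual in Hilbert spaces. arXiv:1212.5438.

[16] J.-S. Pang and R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Programming Stud.*, **25** (1985), 13-27.

[17] R. T. Rockafellar. Convex Analysis. Princeton University Press, 1970.
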